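\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exactly Optimal Fast Proximal Gradient Methods for Every Schedule of Gradient and Proximal Evaluations}
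\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Scheduled Fast Proximal Gradient Method (SFPGM) for smooth plus nonsmooth convex minimization is presented. For every prescribed order of gradient and proximal evaluations, and every prescribed limit on the proximal stepsizes, its worst-case objective gap is shown to be the smallest that a deterministic method can guarantee in high dimension. This gap is $\lambda^*LR^2$, where $L$ is the Lipschitz constant of the gradient, $R$ bounds the initial distance to a minimizer, and $\lambda^*$ is the value of a small convex program. Helou, Zibetti and Herman proved the bound $2LR^2/(\eta(N+1)^2)$ for $N$ proximal evaluations under a run-time condition that is guaranteed to hold only for $\eta=1$. We obtain $\eta=2$ unconditionally, with the same number of gradient evaluations and the same proximal operator as FISTA. When more gradient evaluations are allowed, the exact optimal bound is $\frac12LR^2\tan^2\frac{\pi}{4N+2}$, which corresponds to $\eta\to64/\pi^2$ and is asymptotically $3.24$ times smaller than the bound of OptISTA. A schedule that beats OptISTA for the same total number of evaluations is also given.

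\medskip\noindent\textbf{Mathematics Subject Classification} 65K05, 68Q25, 90C25, 90C60
\end{abstract}

\section{Introduction}

This paper determines the best worst-case accuracy that proximal gradient methods can reach on the problem
\begin{equation}\label{eq:problem}
\min\quad\Psi(\x):=f(\x)+\phi(\x).
\end{equation}
Throughout, $f:\R^n\to\R$ is convex with $L$-Lipschitz gradient, and $\phi:\R^n\to\R\cup\{\infty\}$ is closed, proper and convex.

In tomographic image reconstruction $f$ measures the fit to the data and $\phi$ encodes prior knowledge, for example through the Total Variation. The two terms are handled by very different computations. A gradient of $f$ requires a projection and a backprojection, whereas a proximal point of $\phi$ may require an inner iterative solver, whose work grows with the stepsize. It is therefore natural to ask what can be guaranteed when the two operations are not used equally often, or when the proximal stepsize is limited.

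Our starting point is the convergence theorem of Helou, Zibetti and Herman \cite{HZH} for their Fast Proximal Gradient Method (FPGM), recalled in \eqref{eq:hzh} below. It improves on FISTA by a factor $\eta_k$, but only when the iterates pass a test. We replace it by an unconditional bound that covers every way of interleaving the two operations (Theorem~\ref{thm:upper}), and we prove that this bound cannot be improved for any of them (Theorem~\ref{thm:lower}).

The rest of this section fixes the notation and the computational model. Section~\ref{sec:review} discusses earlier work. Section~\ref{sec:methods} states the method, and Section~\ref{sec:analysis} contains the two theorems and three explicit cases. The resulting guarantees are compared in Section~\ref{sec:comparison}, and Section~\ref{sec:conclusions} lists open questions.

\subsection{Proximal Operators}

For $L'>0$ we write
\[
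\prox_{\phi,L'}(\y):=\argmin_{\x\in\R^n}\Bigl\{\phi(\x)+\frac{L'}{2}\|\x-\y\|^2\Bigr\},
\]
and call $L'$ the proximal parameter. If $\x=\prox_{\phi,L'}(\y)$, then $L'(\y-\x)\in\partial\phi(\x)$.

\subsection{Proximal Gradient Methods}

A \emph{schedule} of length $J$ is a partition of $\{1,\dots,J\}$ into gradient calls $\G$ and proximal calls $\PP$, together with limits $\gamma_j\in(0,\infty]$ for $j\in\PP$. We put $\gamma_j=1$ for $j\in\G$, and we assume that some gradient call precedes some proximal call.

A deterministic method \emph{follows} the schedule if it proceeds as follows. At call $j\in\G$ it selects a point $\y_j$ and receives $f(\y_j)$ and $\nabla f(\y_j)$. At call $j\in\PP$ it selects $\y_j$ and a positive $L_j\ge L/\gamma_j$, and receives $\prox_{\phi,L_j}(\y_j)$ and the value of $\phi$ there. After call $J$ it returns a point. All of its choices may depend in any way on $L$, the starting point $\x_0$, the schedule and the previous answers. For example, $N$ iterations of FISTA with constant stepsize follow the alternating schedule with $J=2N$ and $\gamma_j\equiv1$.

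\section{Literature Review}\label{sec:review}

Let $\x^*$ be a minimizer, $R=\|\x_0-\x^*\|$, $t_0=0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Beck and Teboulle \cite{BT} proved that FISTA has gap at most $2LR^2/(k+1)^2$ after $k$ iterations. For $\phi=0$, Kim and Fessler \cite{KF16} halved this bound with the Optimized Gradient Method (OGM), building on the performance estimation approach of Drori and Teboulle \cite{DT14}. Drori \cite{Drori} showed that OGM is exactly optimal.

A direct transfer of OGM to \eqref{eq:problem} is the case $\eta_k\equiv2$ of the iteration
\begin{align*}
\x_k&=\prox_{\phi,L_k}\bigl(\y_k-\nabla f(\y_k)/L_k\bigr),\\
\y_{k+1}&=\x_k+\frac{t_k-1}{t_{k+1}}(\x_k-\x_{k-1})+\frac{t_k}{t_{k+1}}(\eta_k-1)(\x_k-\y_k).
\end{align*}
That case is known as OISTA \cite{KF15}. Taylor, Hendrickx and Glineur \cite{THG} gave numerical evidence that it does not converge in the worst case. Yamagishi and Yamada \cite{YY} covered $\eta_k\in(0,1]$. Helou, Zibetti and Herman \cite[Theorem 1 and Corollary 1]{HZH} obtained
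\begin{equation}\label{eq:hzh}
\Psi(\x_k)-\Psi(\x^*)\le\frac{2L_kR^2}{\eta_k(k+1)^2},
\end{equation}
provided that $\eta_k/L_k$ does not increase and $\eta_k$ stays below a threshold computed from the iterates. The threshold is only guaranteed to be at least $1$.

Other methods give up the form of this iteration. The proximal OGM of \cite{THG} was analyzed by Bok and Altschuler \cite{BA}. The best known bound, and the work closest to ours, is due to Jang, Das Gupta and Ryu \cite{JDR}. With $N$ gradient and $N$ proximal evaluations, their OptISTA guarantees
\begin{equation}\label{eq:optista}
\frac{LR^2}{2(\theta_N^2-1)}=(1+o(1))\frac{LR^2}{N^2},\qquad\theta_N=\frac{1+\sqrt{1+8t_N^2}}{2},
\end{equation}
using proximal stepsizes that grow to order $N/L$. They prove a matching lower bound for this number of evaluations, under a span condition. They also settle the purely proximal case $f=0$ with prescribed stepsizes, where the optimal method goes back to G\"uler \cite{Guler}. For strongly convex $f$, Upadhyaya et al.\ \cite{UBDT} found the exact optimal bound on the distance to the solution for a given number of gradients.

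Separate counts for the terms of a sum have been studied up to constant factors, for instance by Lan \cite{Lan} and by Woodworth and Srebro \cite{WS}. We know of no exact result for \eqref{eq:problem} with a general schedule, or with limited proximal stepsizes.

Our proofs use several known ideas. The upper bound is a potential function argument in which $f$ enters through $f-\|\nabla f\|^2/(2L)$, as in analyses of OGM \cite{AST}. The lower bound combines the resisting oracle of Nemirovski and Yudin \cite{NY} with functions that reveal new directions one call at a time, as in \cite{Drori,DT22,JDR}. The new ingredient is a condition on $2\times2$ matrices, one per call, that governs both bounds.

\section{The New Methods}\label{sec:methods}

Fix a schedule. We call $(A_j,B_j)_{j=0}^J$ a \emph{weight sequence} if $A_0=B_0=0$, both sequences are nondecreasing, $A_j$ changes only at gradient calls, $B_j$ changes only at proximal calls, and $A_J\le B_J=1$. Put $W_j=A_j$ for $j\in\G$ and $W_j=B_j$ for $j\in\PP$. For $\lambda>0$ define
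\begin{equation}\label{eq:DK}
V_j:=A_j-B_j,\qquad
D_j:=A_j-\frac{A_j^2}{2}-\frac{V_j^2}{4\lambda},\qquad
K_j:=1-(1-A_{j-1})(1-A_j)-\frac{V_{j-1}V_j}{2\lambda}.
\end{equation}
When $D_{j-1},D_j\ge0$, we also define
\begin{equation}\label{eq:chi}
\chi_j^\pm:=K_j\pm2\sqrt{D_{j-1}D_j}
=\frac{(A_j-A_{j-1})^2}{2}+\frac{(V_j-V_{j-1})^2}{4\lambda}+\Bigl(\sqrt{D_j}\pm\sqrt{D_{j-1}}\Bigr)^2.
\end{equation}
The second expression follows by expanding the squares.

\begin{definition}\label{def:path}
A weight sequence is a \emph{$\lambda$-path} if $D_j\ge0$ for all $j$, and $\chi_j^-\le\gamma_jW_j$ for all $j$ with $\gamma_j<\infty$. The smallest $\lambda$ for which a $\lambda$-path exists is denoted by $\lambda^*$.
\end{definition}

Geometrically, the points $(1-A_j,V_j/\sqrt{2\lambda},\sqrt{2D_j})$ lie on the unit sphere of $\R^3$, and $2\chi_j^-$ is the squared distance between consecutive ones. A $\lambda$-path is thus a walk on the sphere with limited step lengths.

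The number $\lambda^*$ is well defined. For large $\lambda$, we get a path by letting $A_j$ jump to $1$ at a gradient call and $B_j$ jump to $1$ at a later proximal call. On any path $V_j^2\le2\lambda$, so $1=B_J\le2J\sqrt{2\lambda}$, which keeps $\lambda$ away from zero. The minimum is then attained by compactness.

Algorithm~\ref{alg} turns a $\lambda$-path into a method. Its scalars do not depend on $f$ or $\phi$, and it carries five vectors from one call to the next.

\begin{algorithm}[ht]
\caption{SFPGM}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} $\x_0\in\R^n$, $L>0$, a schedule, a $\lambda$-path $(A_j,B_j)_{j=0}^J$
\STATE \textbf{set} $\w_0=\z_0=\x_0$, $\h_0=\m_0=\mathbf{0}$
\FOR{$j=1,\dots,J$}
\STATE \textbf{set} $\alpha_j=|V_j-V_{j-1}|$; if $\alpha_j=0$, keep all vectors unchanged and go to the next $j$
\STATE \textbf{set} $\chi_j=\max\{\alpha_j,\chi_j^-\}$ if $j\in\G$; otherwise choose $\chi_j\in[\chi_j^-,\chi_j^+]$ with $\chi_j\le\gamma_jB_j$
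\STATE \textbf{set} $\kappa_j=(K_j-\chi_j)/2$, \ $\dd_j=2(D_{j-1}-\kappa_j)\m_{j-1}$
\IF{$j\in\G$}
\STATE \textbf{set} $\y_j=\w_{j-1}+\bigl(\alpha_j(\z_{j-1}-\h_{j-1}-\w_{j-1})+\dd_j\bigr)/\chi_j$
\STATE \textbf{set} $\uu_j=\nabla f(\y_j)/L$, \ $\w_j=\w_{j-1}+(\chi_j/A_j)(\y_j-\uu_j-\w_{j-1})$, \ $\x_j=\x_{j-1}$
\ELSE
\STATE \textbf{set} $\y_j=\x_{j-1}+\bigl(\alpha_j(\z_{j-1}-\x_{j-1})-\dd_j\bigr)/B_j$, \ $L_j=LB_j/\chi_j$
\STATE \textbf{set} $\x_j=\prox_{\phi,L_j}(\y_j)$, \ $\uu_j=(B_j/\chi_j)(\x_j-\y_j)$, \ $\w_j=\w_{j-1}$
\ENDIF
\STATE \textbf{set} $\z_j=\z_{j-1}-(V_j-V_{j-1})\uu_j/(2\lambda)$, \ $\h_j=\h_{j-1}+(A_j-A_{j-1})\uu_j$
\STATE \textbf{set} $\m_j=\uu_j+(\kappa_j/D_j)(\m_{j-1}-\uu_j)$, where $\kappa_j/D_j:=0$ if $D_j=0$
\ENDFOR
\STATE \textbf{return} $\x_J$
\end{algorithmic}
\end{algorithm}

At a proximal call the choice $\chi_j=\chi_j^-$ is always available, and every allowed choice gives $L_j\ge L/\gamma_j$. Hence SFPGM follows the schedule. Unlike FPGM, it does not in general apply the proximal operator to the result of a gradient step.

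\section{Convergence Analysis}\label{sec:analysis}

We begin with two lemmas. The first is a standard way of viewing a gradient step on $f$ as a proximal step on another function.

\begin{lemma}\label{lem:tilde}
Let $L=1$. There is a convex function $\tilde f:\R^n\to\R\cup\{\infty\}$ such that, for all $\x,\y,\w\in\R^n$,
\[
\tilde f\bigl(\y-\nabla f(\y)\bigr)=f(\y)-\tfrac12\|\nabla f(\y)\|^2,\qquad
\nabla f(\y)\in\partial\tilde f\bigl(\y-\nabla f(\y)\bigr),\qquad
f(\x)\le\tilde f(\w)+\tfrac12\|\x-\w\|^2.
\]
\end{lemma}

\begin{proof}
Write $\w(\y)=\y-\nabla f(\y)$ and $F(\y)=f(\y)-\frac12\|\nabla f(\y)\|^2$. By \cite[Theorem 2.1.5]{Nesterov},
\[
f(\y')\ge f(\y)+\ip{\nabla f(\y)}{\y'-\y}+\tfrac12\|\nabla f(\y')-\nabla f(\y)\|^2
\]
for all $\y,\y'$. This is the same as $F(\y')\ge F(\y)+\ip{\nabla f(\y)}{\w(\y')-\w(\y)}$. Therefore
\[
\tilde f(\w):=\sup_{\y}\bigl\{F(\y)+\ip{\nabla f(\y)}{\w-\w(\y)}\bigr\}
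\]
has the first two properties. Taking $\y=\x$ in the supremum gives
\[
\tilde f(\w)\ge f(\x)+\tfrac12\|\nabla f(\x)\|^2+\ip{\nabla f(\x)}{\w-\x}\ge f(\x)-\tfrac12\|\x-\w\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chord}
On a $\lambda$-path, $A_j-A_{j-1}\le\chi_j^+$ for every $j\in\G$. Consequently, at every call of Algorithm~\ref{alg} that is not skipped, $\kappa_j^2\le D_{j-1}D_j$, and $\alpha_j\le\chi_j\le A_j$ if $j\in\G$.
\end{lemma}

\begin{proof}
Let $B=B_{j-1}=B_j$ and $c=\frac12+\frac1{4\lambda}$. Completing the square, we have
\[
A-\frac{A^2}2-\frac{(A-B)^2}{4\lambda}=\varrho^2-c(A-\bar A)^2,\qquad\text{where}\quad4c\varrho^2=1+\frac{B(2-B)}{2\lambda}\ge1,
\]
for some $\bar A$ and $\varrho>0$. For $i\in\{j-1,j\}$ we can thus write $A_i=\bar A-\varrho c^{-1/2}\cos\omega_i$ and $\sqrt{D_i}=\varrho\sin\omega_i$, with $0\le\omega_{j-1}\le\omega_j\le\pi$. Then \eqref{eq:chi} becomes
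\begin{equation}\label{eq:angles}
\chi_j^\pm=4\varrho^2\sin^2\frac{\omega_j\pm\omega_{j-1}}2 .
\end{equation}
It follows that $A_j-A_{j-1}=\sqrt{\chi_j^+\chi_j^-}/(2\varrho\sqrt c)\le\chi_j^+$.

Hence $\chi_j\in[\chi_j^-,\chi_j^+]$ for both kinds of call, which means that $\kappa_j^2\le D_{j-1}D_j$. For $j\in\G$, both $\alpha_j$ and $\chi_j^-$ are at most $A_j$.
\end{proof}

We can now prove the convergence theorem. As in \cite{HZH}, the comparison point need not be a minimizer.

\begin{theorem}\label{thm:upper}
For every schedule, every $\lambda$-path and every $\x^*$ with $\phi(\x^*)<\infty$, Algorithm~\ref{alg} satisfies
\[
\Psi(\x_J)-\Psi(\x^*)\le\lambda L\|\x_0-\x^*\|^2.
\]
\end{theorem}

\begin{proof}
Dividing $\Psi$ by $L$, we may assume that $L=1$. Let $\uu^*=\nabla f(\x^*)$ and $\w^*=\x^*-\uu^*$. Define
\begin{align*}
\s_j&:=V_j\z_j+(1-A_j)\h_j-2D_j\m_j,\\
F_j&:=A_j\bigl(\tilde f(\w_j)-\tilde f(\w^*)\bigr)+B_j\bigl(\phi(\x_j)-\phi(\x^*)\bigr),\\
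H_j&:=\lambda\|\z_j-\x^*\|^2+\tfrac12\|\h_j-\uu^*\|^2+D_j\|\m_j\|^2.
\end{align*}
Here and below, terms with a zero coefficient are omitted. We claim that
\begin{equation}\label{eq:claim}
\s_j=A_j\w_j-B_j\x_j\qquad\text{and}\qquad F_j+H_j\le F_{j-1}+H_{j-1}.
\end{equation}
The identity holds for $j=0$, and a skipped call changes nothing. Consider any other call, and abbreviate $a=A_j-A_{j-1}$, $v=V_j-V_{j-1}$ and $\uu=\uu_j$.

\emph{The identity.} The updates give $D_j\m_j=\kappa_j\m_{j-1}+(D_j-\kappa_j)\uu$. This includes the case $D_j=0$, because then $\kappa_j=0$. Therefore
\[
\s_j-\s_{j-1}=v\z_{j-1}-a\h_{j-1}+\dd_j+\Bigl((1-A_j)a-\frac{V_jv}{2\lambda}-2D_j+2\kappa_j\Bigr)\uu.
\]
By \eqref{eq:DK}, $(1-A_j)a-V_jv/(2\lambda)=2D_j-K_j$. Since $K_j-2\kappa_j=\chi_j$, we get
\begin{equation}\label{eq:ds}
\s_j-\s_{j-1}=v\z_{j-1}-a\h_{j-1}+\dd_j-\chi_j\uu.
\end{equation}
If $j\in\G$, then $v=a=\alpha_j$, and the right-hand side equals $A_j\w_j-A_{j-1}\w_{j-1}$ by the definitions of $\y_j$ and $\w_j$. If $j\in\PP$, then $v=-\alpha_j$ and $a=0$, and it equals $B_{j-1}\x_{j-1}-B_j\x_j$. This proves the identity in \eqref{eq:claim}.

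\emph{The function values.} We show that
\begin{equation}\label{eq:dF}
F_j-F_{j-1}\le\ip{\uu}{\s_j-\s_{j-1}}-\ip{\uu}{v\x^*-a\uu^*}.
\end{equation}
Let $j\in\G$ and $\hat\w=\y_j-\uu$, so that $\uu\in\partial\tilde f(\hat\w)$. Since $\alpha_j\le\chi_j\le A_j$, convexity gives
\begin{align*}
A_j\tilde f(\w_j)&\le(A_j-\chi_j)\tilde f(\w_{j-1})+\chi_j\tilde f(\hat\w),\\
\chi_j\tilde f(\hat\w)&\le(\chi_j-\alpha_j)\bigl(\tilde f(\w_{j-1})+\ip{\uu}{\hat\w-\w_{j-1}}\bigr)+\alpha_j\bigl(\tilde f(\w^*)+\ip{\uu}{\hat\w-\w^*}\bigr).
\end{align*}
Adding these and using $\chi_j\hat\w-(\chi_j-\alpha_j)\w_{j-1}=A_j\w_j-A_{j-1}\w_{j-1}$ gives \eqref{eq:dF}.

Now let $j\in\PP$. Then $-\uu\in\partial\phi(\x_j)$. The subgradient inequalities at $\x_{j-1}$ and $\x^*$, with weights $B_{j-1}$ and $\alpha_j$, give
\[
F_j-F_{j-1}\le-\ip{\uu}{B_j\x_j-B_{j-1}\x_{j-1}-\alpha_j\x^*},
\]
which is again \eqref{eq:dF}.

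\emph{The quadratic terms.} Because $\kappa_j^2\le D_{j-1}D_j$,
\begin{align*}
D_j\|\m_j\|^2&\le D_j\|\uu\|^2+2\kappa_j\ip{\uu}{\m_{j-1}-\uu}+D_{j-1}\|\m_{j-1}-\uu\|^2\\
&=D_{j-1}\|\m_{j-1}\|^2-\ip{\uu}{\dd_j}+(D_{j-1}+D_j-2\kappa_j)\|\uu\|^2.
\end{align*}
Expanding the other two terms of $H_j$ leads to
\begin{align*}
H_j-H_{j-1}\le{}&-v\ip{\uu}{\z_{j-1}-\x^*}+a\ip{\uu}{\h_{j-1}-\uu^*}-\ip{\uu}{\dd_j}\\
&+\Bigl(\frac{a^2}2+\frac{v^2}{4\lambda}+D_{j-1}+D_j-2\kappa_j\Bigr)\|\uu\|^2.
\end{align*}
By \eqref{eq:chi}, the last coefficient is $K_j-2\kappa_j=\chi_j$. In view of \eqref{eq:ds}, the right-hand side is the negative of that of \eqref{eq:dF}. This completes the proof of \eqref{eq:claim}, and so
\[
F_J+H_J\le H_0=\lambda\|\x_0-\x^*\|^2+\tfrac12\|\uu^*\|^2.
\]

\emph{The returned point.} Put $c=1-A_J\ge0$ and $\bar\w=A_J\w_J+c\w^*$. Since $B_J=1$, we have $V_J=-c$, and the identity in \eqref{eq:claim} reads
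\[
\x_J-\bar\w=c(\z_J-\x^*)-c(\h_J-\uu^*)+2D_J\m_J.
\]
By \eqref{eq:DK}, $c^2/(2\lambda)+c^2+2D_J=1$. The Cauchy--Schwarz inequality thus gives $\frac12\|\x_J-\bar\w\|^2\le H_J$. Using Lemma~\ref{lem:tilde} and the convexity of $\tilde f$,
\[
\Psi(\x_J)\le A_J\tilde f(\w_J)+c\tilde f(\w^*)+H_J+\phi(\x_J)=\tilde f(\w^*)+\phi(\x^*)+F_J+H_J.
\]
The result follows because $\tilde f(\w^*)+\frac12\|\uu^*\|^2=f(\x^*)$.
\end{proof}

The next theorem shows that SFPGM with a $\lambda^*$-path is exactly optimal. We use the minimax theorem \cite{Sion} in the following form. If a continuous function on a product of two convex sets, one of them compact, is convex in one argument and concave in the other, then the infimum over the convex argument and the supremum over the concave one can be exchanged.

\begin{theorem}\label{thm:lower}
Fix a schedule of length $J$, and let $0<\lambda<\lambda^*$, $L,R>0$, $n\ge3J+2$ and $\x_0\in\R^n$. For every deterministic method that follows the schedule, there is an instance of \eqref{eq:problem} with a minimizer $\x^*$ such that $\|\x_0-\x^*\|\le R$ and the returned point $\hat\x$ satisfies
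\[
\Psi(\hat\x)-\Psi(\x^*)>\lambda LR^2.
\]
\end{theorem}

\begin{proof}
Replacing $f$ and $\phi$ by $L\rho^2f((\cdot-\x_0)/\rho)$ and $L\rho^2\phi((\cdot-\x_0)/\rho)$ preserves the schedule. It is therefore enough to treat $L=1$, $\x_0=\mathbf0$ and one value of $R>0$ that does not depend on the method.

\emph{Separation.} Let $\Omega$ be the closed convex set of triples $(A,B,\tau)$ in which $(A,B)$ is a weight sequence, $\tau_j\ge0$ for all $j$, and $\tau_j\le\gamma_jW_j$ whenever $\gamma_j<\infty$. On $\Omega$ define
\[
M_j:=\begin{pmatrix}D_{j-1}&(\tau_j-K_j)/2\\(\tau_j-K_j)/2&D_j\end{pmatrix}.
\]
If $\mu$ is the Gram matrix of two vectors $\bb$ and $\p$, then \eqref{eq:DK} gives
\begin{equation}\label{eq:form}
\tr(\mu M_j)=\tau_j\ip{\bb}{\p}+\frac{\|\bb-\p\|^2}2-\frac{\|(1-A_{j-1})\bb-(1-A_j)\p\|^2}2-\frac{\|V_{j-1}\bb-V_j\p\|^2}{4\lambda},
\end{equation}
which is a concave function on $\Omega$.

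If all $M_j$ were positive semidefinite at some point of $\Omega$, we would have $D_j\ge0$ and $\chi_j^-\le\tau_j$ for all $j$, and hence a $\lambda$-path. So the smallest eigenvalue among $M_1,\dots,M_J$ is negative everywhere on $\Omega$. It is continuous and tends to $-\infty$ as $\|\tau\|\to\infty$, so its supremum is negative too. This eigenvalue is the minimum of $\sum_j\tr(\mu_jM_j)$ over the compact convex set of positive semidefinite $\mu_1,\dots,\mu_J$ with $\sum_j\tr\mu_j=1$. By the minimax theorem, there are such matrices with
\begin{equation}\label{eq:sep}
\sup_\Omega\sum_{j=1}^J\tr(\mu_jM_j)<0.
\end{equation}

Take mutually orthogonal planes $E_1,\dots,E_J\subset\R^n$ and a unit vector $\e$ orthogonal to all of them. Their positions will be fixed at the end. Choose $\bb_j,\p_j\in E_j$ with Gram matrix $\mu_j$. If $\gamma_j=\infty$, then $\tau_j$ is unbounded and \eqref{eq:sep} forces $\ip{\bb_j}{\p_j}\le0$; in this case put $\delta_j=0$. Otherwise put $\delta_j=\gamma_j\max\{\ip{\bb_j}{\p_j},0\}$. In both cases the supremum of $\tau_j\ip{\bb_j}{\p_j}$ over the allowed $\tau_j$ is $\delta_jW_j$.

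\emph{The functions.} For $j\le J$, let $c_j$ be the sum of $\delta_i$ over the calls $i\ge j$ of the same kind as $j$, and let $c_{J+1}=0$. Define
\[
\uu_j:=\sum_{i<j}(\bb_i-\p_i)+\bb_j\quad(j\le J),\qquad\uu_{J+1}:=\sum_{i\le J}(\bb_i-\p_i),
\]
and
\[
g(\w):=\max_{j\in\G\cup\{J+1\}}\{c_j+\ip{\uu_j}{\w}\},\qquad
\phi_0(\x):=\max_{j\in\PP}\{c_j-\ip{\uu_j}{\x}\}.
\]
Let $f(\x):=\min_\w\{g(\w)+\frac12\|\x-\w\|^2\}$ be the Moreau envelope of $g$. It is convex, and its gradient $\nabla f(\x)=\x-\prox_{g,1}(\x)$ is $1$-Lipschitz.

A weight sequence is the same thing as a pair of probability vectors. One has entries $A_j-A_{j-1}$ on $\G$ and $1-A_J$ at $J+1$, and the other has entries $B_j-B_{j-1}$ on $\PP$. Let $\uu_A$ and $\uu_B$ be the corresponding averages of the $\uu_j$. Their components in $E_j$ are
\[
(1-A_{j-1})\bb_j-(1-A_j)\p_j\qquad\text{and}\qquad(1-B_{j-1})\bb_j-(1-B_j)\p_j.
\]
The corresponding averages of the $c_j$ are $\sum_{j\in\G}\delta_jA_j$ and $\sum_{j\in\PP}\delta_jB_j$. The minimax theorem gives first
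\begin{equation}\label{eq:fdual}
f(\x)=\max_A\Bigl\{\sum_{j\in\G}\delta_jA_j+\ip{\uu_A}{\x}-\tfrac12\|\uu_A\|^2\Bigr\},
\end{equation}
and then
\[
\min_\x\bigl\{f(\x)+\phi_0(\x)+\lambda\|\x\|^2\bigr\}
=\max_{A,B}\Bigl\{\sum_{j=1}^J\delta_jW_j-\frac{\|\uu_A\|^2}2-\frac{\|\uu_A-\uu_B\|^2}{4\lambda}\Bigr\}
<-\frac{\|\uu_{J+1}\|^2}2.
\]
The last inequality is \eqref{eq:sep}, written out by means of \eqref{eq:form} and $\|\uu_{J+1}\|^2=\sum_j\|\bb_j-\p_j\|^2$.

The minimizer on the left lies in $E_1+\dots+E_J$. Adding a small positive multiple of $\e$ to it, we obtain a point $\x^\circ$ with $\ip{\e}{\x^\circ}>0$ and
\[
f(\x^\circ)+\phi_0(\x^\circ)+\lambda\|\x^\circ\|^2<-\tfrac12\|\uu_{J+1}\|^2.
\]
Set $R=\|\x^\circ\|$, and take $C$ so large that $-\ip{\uu_{J+1}+C\e}{\x^\circ}\le\phi_0(\x^\circ)$. Define
\[
\phi(\x):=\max\bigl\{\phi_0(\x),\,-\ip{\uu_{J+1}+C\e}{\x}\bigr\}\quad\text{if }\|\x\|\le R,
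\]
and $\phi(\x)=\infty$ otherwise. We give the new affine piece the index $J+1$. The function $\Psi=f+\phi$ has a minimizer $\x^*$ with $\|\x^*\|\le R$, and
\[
\Psi(\x^*)\le\Psi(\x^\circ)<-\tfrac12\|\uu_{J+1}\|^2-\lambda R^2.
\]
On the other hand, taking $A\equiv0$ in \eqref{eq:fdual} gives $f(\x)\ge\ip{\uu_{J+1}}{\x}-\frac12\|\uu_{J+1}\|^2$. Therefore
\begin{equation}\label{eq:gap}
\Psi(\x)-\Psi(\x^*)>\lambda R^2\qquad\text{whenever }\x\perp\e.
\end{equation}

\emph{Each call reveals one plane.} Suppose that the query $\y_j$ is orthogonal to $E_j,\dots,E_J$ and $\e$. Let $(\psi,\sigma)=(g,1)$ if $j\in\G$, and $(\psi,\sigma)=(\phi,-1)$ if $j\in\PP$. In both cases the answer is determined by $\prox_{\psi,1/\gamma}(\y_j)$ and the value of $\psi$ there, for some finite $\gamma\le\gamma_j$.

Let $\psi_j\le\psi$ be the function obtained by deleting the affine pieces with index greater than $j$, and let $\x=\prox_{\psi_j,1/\gamma}(\y_j)$. The optimality condition for $\x$ is
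\[
(1+\gamma\nu)\x=\y_j-\sigma\gamma\sum_{i\le j}\vartheta_i\uu_i,
\]
where $\vartheta$ is a probability vector and $\nu\ge0$ is the multiplier of the ball constraint ($\nu=0$ for $j\in\G$). Thus $\x$ is orthogonal to $E_{j+1},\dots,E_J$ and $\e$, and its component in $E_j$ is $-\sigma r\bb_j$ for some $r\in[0,\gamma]$.

For $l>j$, the component of $\uu_l-\uu_j$ in $E_1+\dots+E_j$ is $-\p_j$. At the point $\x$, a deleted piece $l$ minus piece $j$ therefore equals
\[
c_l-c_j+r\ip{\bb_j}{\p_j}\le-\delta_j+r\ip{\bb_j}{\p_j}\le0.
\]
Hence $\psi(\x)=\psi_j(\x)$. Since $\psi\ge\psi_j$, it follows that $\x=\prox_{\psi,1/\gamma}(\y_j)$. The answer to call $j$ thus does not depend on the positions of $E_{j+1},\dots,E_J$ and $\e$.

\emph{The resisting oracle.} The numbers $c_j$, $C$ and $R$ can be fixed independently of the positions of the planes and of $\e$. Run the method. After its $j$-th query, place $E_j$ orthogonal to $E_1,\dots,E_{j-1}$ and to $\y_1,\dots,\y_j$, and answer using $\psi_j$. When it returns $\hat\x$, place $\e$ orthogonal to all planes, all queries and $\hat\x$. This is possible because $n\ge3J+2$. By the previous step, all the answers are correct for the resulting instance, and \eqref{eq:gap} applies to $\hat\x$.
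\end{proof}

A weight sequence is a $\lambda$-path exactly when some allowed $\tau$ makes every $M_j$ positive semidefinite. The expression \eqref{eq:form} is jointly concave in $(A,B,\tau,\lambda)$. Thus $\lambda^*$ and an optimal path can be computed in advance from a convex program with $O(J)$ variables.

We next work out three schedules. In each of them $A^{(k)}$ and $B^{(k)}$ denote the weights just after the $k$-th proximal call, with $A^{(0)}=B^{(0)}=0$. The first uses the evaluations of FISTA and gives \eqref{eq:hzh} with $\eta=2$, without any condition on the iterates.

\begin{corollary}\label{cor:one}
For $N$ repetitions of one gradient call followed by one proximal call with $\gamma_j=1$,
\[
\frac1{4t_N^2}\le\lambda^*\le\frac1{(N+1)^2}.
\]
The bound $\Psi(\x_{2N})-\Psi(\x^*)\le L\|\x_0-\x^*\|^2/(N+1)^2$ is achieved with every proximal parameter equal to $L$.
\end{corollary}

\begin{proof}
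On any $\lambda$-path, \eqref{eq:chi} gives $(B^{(k)}-B^{(k-1)})^2\le4\lambda B^{(k)}$. Writing $B^{(k)}=4\lambda r_k^2$ with $r_k\ge0$, this becomes $r_k^2-r_k\le r_{k-1}^2$. By induction $r_k\le t_k$, and $B^{(N)}=1$ gives the lower bound.

For the upper bound, let $T=(N+1)^2$ and $\lambda=1/T$, and take $A^{(k)}=k(k+1)/T$ and $B^{(k)}=(k+1)^2/T$ for $1\le k\le N$. Put $\epsilon_k=k^2/T$. For $2\le k\le N+1$, the value of $TD_j$ after proximal call $k-1$ is
\[
p_k=(1-\epsilon_k)\Bigl(\frac{3k^2}4-k\Bigr)+\epsilon_k\frac{k^2-2}4\ \ge\ \max\Bigl\{(1-\epsilon_k)\frac k2,\ \frac{k^2-2}4\Bigr\}>0.
\]
For $2\le k\le N$, its value after gradient call $k$ is $q_k=p_k+2k(1-\epsilon_k)$. After the first gradient call it is $1-2/T=p_2$. So all $D_j$ are nonnegative.

At the first gradient call, $\chi_1^-=K_1=A_1$. At the first proximal call, $T\chi_2^-=4=TB^{(1)}$.

At gradient call $k\ge2$ we have $q_k\le5p_k$, which implies $(\sqrt{q_k}-\sqrt{p_k})^2\le(q_k-p_k)/2$. Hence
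\[
T\chi_j^-\le2\epsilon_k+k^2+k(1-\epsilon_k)\le k^2+k=TA^{(k)}.
\]

At proximal call $k\ge2$ we have $q_k-p_{k+1}=(2k+1)/4$. Hence
\[
T\chi_j^-\le(k+\tfrac12)^2+\frac{2k+1}4\le(k+1)^2\le(k+\tfrac12)^2+4p_{k+1}\le T\chi_j^+.
\]
The weights therefore form a $\lambda$-path, and $\chi_j=B_j$ is allowed at every proximal call. This choice gives $L_j=L$.
\end{proof}

Since $t_N/N\to1/2$, the two bounds agree to leading order. With limits $\gamma_j=\gamma$, the same argument gives $\lambda^*\ge1/(4\gamma t_N^2)$. So $1/L$ is the smallest proximal stepsize with which the leading constant of \eqref{eq:optista} can be reached by alternating calls.

\begin{corollary}\label{cor:two}
For $N$ repetitions of two gradient calls followed by one proximal call with $\gamma_j\ge3$,
\[
\lambda^*\le\tan^2\frac{\arccos(1/3)}{2N}=\frac{0.3788\ldots+o(1)}{N^2}.
\]
\end{corollary}

\begin{proof}
Let $\delta\in(0,\pi/(4N+2))$ solve $3\cos((2N+1)\delta)=\cos\delta$. Such a root exists by continuity. It satisfies $\cos2N\delta=\frac13+\tan\delta\sin2N\delta>\frac13$, so it suffices to find a path for $\lambda=\tan^2\delta$. Take
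\[
A^{(k)}=\frac32(1-\cos2k\delta),\qquad B^{(k)}=\frac32\Bigl(1-\frac{\cos(2k+1)\delta}{\cos\delta}\Bigr),
\]
and let the first gradient call of repetition $k$ raise $A_j$ to $B^{(k-1)}$. We have
\[
A^{(k)}-B^{(k-1)}=B^{(k)}-A^{(k)}=\tfrac32\tan\delta\sin2k\delta\ge0
\]
and $B^{(N)}=1$, so this is a weight sequence.

Immediately before and after a proximal call, $V_j^2/(4\lambda)=A_j(3-A_j)/4$ and $D_j=A_j(1-A_j)/4\ge0$. At such a call, therefore, $\chi_j^-=A_j(3-A_j)\le3B_j$.

Each gradient call joins, in one order or the other, a point $(A,B)$ with $D=A(1-A)/4$ and the point $(B,B)$, where $V=0$ and $D=B(1-B/2)$. Let $r=\min\{A,B\}$ and $r'=\max\{A,B\}$. Then $A_j=r'$ and
\[
\chi_j^-=A+B-AB-\sqrt{AB(1-A)(1-B/2)}\le r+r'-rr'-r(1-r')=r'.\qedhere
\]
\end{proof}

The last corollary gives the exact accuracy attainable with a given number of proximal evaluations.

\begin{corollary}\label{cor:three}
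With $N$ proximal evaluations, all with parameter at least $L/4$, and $3N-2$ gradient evaluations, SFPGM achieves
\begin{equation}\label{eq:tan}
\Psi(\x_J)-\Psi(\x^*)\le\frac{L\|\x_0-\x^*\|^2}{2}\tan^2\frac{\pi}{4N+2}.
\end{equation}
In sufficiently high dimension, no deterministic method with at most $N$ proximal evaluations guarantees a smaller constant. This holds for arbitrary proximal parameters, any fixed number of gradient evaluations, and any adaptively chosen order of the calls.
\end{corollary}

\begin{proof}
Write $\lambda=\frac12\tan^2\delta$ with $\delta\in(0,\pi/2)$, and $A=1-\cos\theta$ with $\theta\in[0,\pi/2]$. The condition $D\ge0$ at a point $(A,B)$ is $|A-B|\le\tan\delta\sin\theta$, that is,
\begin{equation}\label{eq:ellipse}
1-\frac{\cos(\theta-\delta)}{\cos\delta}\le B\le1-\frac{\cos(\theta+\delta)}{\cos\delta}.
\end{equation}

\emph{Lower bound.} Consider a method with at most $N$ proximal and $M\ge1$ gradient evaluations. By inserting dummy calls, we can make it follow the schedule with $\gamma_j=\infty$ on $\PP$ and with $M$ gradient calls before, between and after the $N$ proximal calls.

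Take a $\lambda$-path for this schedule and write $A^{(k)}=1-\cos\vartheta_k$. Applying \eqref{eq:ellipse} to $(A^{(k-1)},B^{(k-1)})$ and $(A^{(k)},B^{(k-1)})$ gives $\cos(\vartheta_k-\delta)\ge\cos(\vartheta_{k-1}+\delta)$. Hence $\vartheta_k\le\vartheta_{k-1}+2\delta$, and so $\vartheta_N\le2N\delta$. Since $B^{(N)}=1$, \eqref{eq:ellipse} also gives $\vartheta_N+\delta\ge\pi/2$. Thus $\delta\ge\pi/(4N+2)$, and Theorem~\ref{thm:lower} gives the claim.

\emph{Upper bound.} Place three gradient calls before each proximal call, let $\delta=\pi/(4N+2)$, and take
\[
A^{(k)}=1-\cos2k\delta,\qquad B^{(k)}=1-\frac{\cos(2k+1)\delta}{\cos\delta}.
\]
These sequences are increasing, and $A^{(N)}\le B^{(N)}=1$. By \eqref{eq:ellipse}, $D_j=0$ immediately before and after each proximal call. At such a call, $\chi_j^-=2\sin^22k\delta=2A_j(2-A_j)\le4B_j$, so $L_j\ge L/4$.

It remains to choose the intermediate weights in repetition $k$. Let $\xi=(2k-1)\delta$ and $\beta=k\delta$, so that $0<\beta\le\xi<\pi/2$. The function
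\[
A(\omega)=1-\cos\xi\cos\delta-\sin\xi\sin\delta\cos\omega
\]
increases from $A^{(k-1)}$ to $A^{(k)}$ on $[0,\pi]$. With $B=B^{(k-1)}$, the quadratic $D$ vanishes at both ends and has leading coefficient $-1/(2\sin^2\delta)$. So $D=\frac12\sin^2\xi\sin^2\omega$ along this segment. By \eqref{eq:angles}, a step from $\omega$ to $\omega'$ has $\chi^-=\sin^2\xi\,(1-\cos(\omega'-\omega))$.

Define $\bar\omega\in[0,\pi/2)$ by $\cos\bar\omega=\sin\beta/\sin\xi$, and let the three calls move to $A(\bar\omega)$, $A(2\bar\omega)$ and $A(\pi)$. For the first call,
\begin{align*}
A(\bar\omega)-\chi^-&=\cos\xi\,(\cos\xi-\cos\delta)+\sin\beta\,(\sin\xi-\sin\delta)\\
&=2\sin\beta\,\sin(\xi-\beta)\,(\cos\beta-\cos\xi)\ge0.
\end{align*}
The second call has the same $\chi^-$ and a weight at least as large. For the third,
\[
\chi^-=2\sin^2\xi\cos^2\bar\omega=2\sin^2\beta=A^{(k)}.
\]
We thus have a $\lambda$-path. For $k=1$ we get $\bar\omega=0$, so two gradient calls are skipped. Theorem~\ref{thm:upper} gives \eqref{eq:tan}.
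\end{proof}

\section{Comparison of the Guarantees}\label{sec:comparison}

We report no numerical experiments, so the comparison here concerns worst-case bounds only. Table~\ref{tab} lists the leading constant $C$ in the guarantee $(C+o(1))LR^2/N^2$ for $N$ proximal evaluations. It also lists the value $\eta=2/C$ that \eqref{eq:hzh} would need in order to match it.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
Method & Gradients & Proximal parameter & $C$ & $\eta$\\
\hline
FISTA \cite{BT}; FPGM \cite{HZH}, a priori & $N$ & $L$ & $2$ & $1$\\
OptISTA \cite{JDR} & $N$ & down to order $L/N$ & $1$ & $2$\\
SFPGM, Corollary~\ref{cor:one} & $N$ & $L$ & $1$ & $2$\\
SFPGM, Corollary~\ref{cor:two} & $\le2N$ & $\ge L/3$ & $0.379$ & $5.28$\\
SFPGM, Corollary~\ref{cor:three} & $3N-2$ & $\ge L/4$ & $\pi^2/32\approx0.308$ & $64/\pi^2\approx6.48$\\
\hline
\end{tabular}
\caption{Unconditional guarantees for $N$ proximal evaluations. The last row is exactly optimal for any number of gradients.}\label{tab}
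\end{table}

For $N=1$, both \eqref{eq:optista} and \eqref{eq:tan} equal $LR^2/6$. As $N$ grows, their ratio tends to $32/\pi^2\approx3.24$. This does not contradict the lower bound of \cite{JDR}, which allows only $N$ gradients.

The extra gradients can also pay for themselves. With a total of $J$ evaluations of either kind, OptISTA guarantees $(4+o(1))LR^2/J^2$, while Corollary~\ref{cor:two} guarantees less than $(3.41+o(1))LR^2/J^2$. More generally, suppose that a proximal evaluation costs as much as $c$ gradients. The leading cost of reaching a gap $\varepsilon$ is $(1+c)R\sqrt{L/\varepsilon}$ for OptISTA, and at most $0.6155\,(2+c)R\sqrt{L/\varepsilon}$ for Corollary~\ref{cor:two}. The latter is smaller whenever $c\ge0.61$.

\section{Conclusions and Future Work}\label{sec:conclusions}

For every schedule, the best worst-case gap of a deterministic method for \eqref{eq:problem} in high dimension is $\lambda^*LR^2$, and SFPGM attains it. In particular, the factor two that \cite{HZH} obtains under a run-time condition is available unconditionally with the evaluations of FISTA. No deterministic method can raise that factor beyond $64/\pi^2$ asymptotically for a given number of proximal evaluations.

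Our results assume a known Lipschitz constant, exact proximal points and a schedule fixed in advance. They say nothing about the convergence of OISTA itself. It remains to combine SFPGM with backtracking and with the run-time gains exploited by FPGM, to identify the best schedule for a given ratio of costs, and to test the method on tomographic data.

\begin{thebibliography}{99}
\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).
\bibitem{BA} J. Bok, J. M. Altschuler, Optimized methods for composite optimization: a reduction perspective, arXiv:2506.23756 (2025).
\bibitem{AST} A. d'Aspremont, D. Scieur, A. Taylor, Acceleration methods, Found. Trends Optim. 5 (2021).
\bibitem{Drori} Y. Drori, The exact information-based complexity of smooth convex minimization, J. Complexity 39 (2017).
\bibitem{DT22} Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, J. Complexity 68 (2022).
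\bibitem{DT14} Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014).
\bibitem{Guler} O. G\"uler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2 (1992).
\bibitem{HZH} E. S. Helou, M. V. W. Zibetti, G. T. Herman, Fast proximal gradient methods for nonsmooth convex optimization for tomographic image reconstruction, arXiv:2008.09720 (2020).
\bibitem{JDR} U. Jang, S. Das Gupta, E. K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA, arXiv:2305.15704 (2023).
\bibitem{KF15} D. Kim, J. A. Fessler, An optimized first-order method for image restoration, Proc. IEEE Int. Conf. Image Processing (2015).
\bibitem{KF16} D. Kim, J. A. Fessler, Optimized first-order methods for smooth convex minimization, Math. Program. 159 (2016).
\bibitem{Lan} G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016).
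\bibitem{NY} A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
\bibitem{Nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer (2004).
\bibitem{Sion} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (2017).
\bibitem{UBDT} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929 (2026).
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, arXiv:1605.08003 (2016).
\bibitem{YY} M. Yamagishi, I. Yamada, Over-relaxation of the fast iterative shrinkage-thresholding algorithm with variable stepsize, Inverse Problems 27 (2011).
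\end{thebibliography}

\end{document}
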